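# Symmetry-Aware External-Model-Assisted Inference in High-Dimensional Regression: A Threshold at $p^2$ Training Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** An external coefficient vector of unknown quality cannot shorten a confidence interval for a regression coefficient, to first order, if coverage must hold whatever that vector is. We ask whether it can once we know that the algorithm behind it was rotation-equivariant. The algorithm, its accuracy and its training data all remain unknown. Under Gaussian design in dimension $p$ with known covariance, the answer depends on the number $n_A$ of training rows. We first prove that the bias of every such algorithm lies, up to a negligible remainder, in one subspace of dimension about $\sqrt{n_A}$. For $n_A\le p^{2-\delta}$ we then construct an interval that is asymptotically valid at every coordinate, for every such algorithm. Its width adapts to the external model's accuracy and can be polynomially smaller than the parametric width. For an external least-squares fit it attains the efficiency bound for the pooled raw data. The exponent 2 is sharp: under autoregressive design, allowing $n_A\gg p^2\log^3p$ removes the entire gain, however accurate the model is. For permutation symmetry, which is the symmetry of the Lasso, the gain is gone once $n_A\gg\log p$.

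*Keywords:* adaptive confidence interval, equivariance, external model, high-dimensional inference, Ising chain, Krylov subspace.

## 1 Introduction

Fitted models circulate more freely than the data used to fit them. An analyst with a small labelled sample may hold a coefficient vector estimated elsewhere from far more observations, by an undisclosed and probably biased method. She would like to borrow its precision without vouching for it.

Zhang, Ye and Li (2026) separate two ways of doing so. Prediction-powered inference (Angelopoulos et al., 2023) uses the part of a model's output that is orthogonal to the covariates. Their procedure, DEAL, uses the part in the span of the covariates, which they call the variance channel. Their aim is an interval whose width depends on the model's accuracy and whose coverage does not. Their central limit theorem, however, assumes that the residual bias is negligible. Some such assumption is unavoidable, because an error of one standard error in one coordinate cannot be detected reliably.

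This raises a question: for which classes of external models can the aim be met? An external vector is the output of a learning algorithm, and many algorithms have no preferred direction, in that rotating the inputs rotates the output. Such an algorithm can place its error along a given coordinate only if its training data reveal that direction. We show that this observation opens the variance channel up to about $p^2$ training rows, and in general no further.

Three lines of work are relevant. The first concerns the limits of adaptive confidence intervals (Low, 1997; Cai and Guo, 2017). Chen, Zhang and Ye (2021) show that an auxiliary estimator of unknown bias cannot improve the order of a uniformly valid interval. Empirical Bayes methods avoid this by averaging coverage over coordinates or over a distribution of biases (Armstrong, Kolesár and Plagborg-Møller, 2022; Ling et al., 2026). We keep coverage at each fixed coordinate and coefficient vector, with no bound or prior on the bias.

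The second establishes normality of debiased estimators for particular families. These include convex penalised fits (Bellec and Zhang, 2023; Li and Sur, 2023) and gradient iterations (Bellec and Tan, 2024; Han and Xu, 2024). Their corrections require both the algorithm and its training data, and ours requires neither.

The third exploits symmetry. Brillinger (1982) and Li and Duan (1989) showed that misspecified fits recover the regression direction up to scale. El Karoui et al. (2013) and Zhao, Sur and Candès (2022) used rotation invariance to write an estimator as a multiple of the truth plus spherical noise. That representation is the closest antecedent of our work. It requires an isotropic design or equivariance under all linear maps, and it fails for ridge regression with correlated covariates. Rotation equivariance alone has been used to prove lower bounds for learning (Ng, 2004; Li, Zhang and Arora, 2021). Here it is the source of validity.

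Our contributions are threefold. First, we locate the bias of an arbitrary rotation-equivariant algorithm under an arbitrary covariance (Theorem 1). Second, we turn this into a uniformly valid interval with an explicit adaptive width (Theorems 2 and 3). Third, we prove a converse that places the threshold at $p^2$ rows (Theorem 4 and Corollary 2).

Section 2 gives the setting, Section 3 the procedure, Section 4 its theory and Section 5 the converse results. Section 6 concludes. All proofs are in the supplementary material.

## 2 Problem setup and assumptions

### 2.1 Motivation

The analyst observes $n$ labelled rows
$$
y_0=X_0\beta+\varepsilon_0 ,
$$
where the rows of $X_0$ are independent $N(0,\Sigma)$ and $\varepsilon_0\sim N(0,\sigma^2I)$ is independent of $X_0$. She also holds an external vector $b\in\mathbb R^p$. The target is $\theta=e^\top\beta$ for a unit vector $e$, such as a coordinate vector. Write $\Omega=\Sigma^{-1}$ and
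$$
\mathrm{se}_0=\sigma(e^\top\Omega e/n)^{1/2},\qquad \Delta=\sigma\,\Omega e/(n\,e^\top\Omega e)^{1/2}.
$$
Thus $\mathrm{se}_0$ is the efficient target-only standard error, and $e^\top\Delta=\mathrm{se}_0$. Fix $\alpha\in(0,1)$, and let $|\mathcal C|$ denote the length of an interval $\mathcal C$. The following form of the obstruction is classical.

**Proposition 1 (No gain from an arbitrary vector).** *Let $(\beta,b)$ have any joint law. Under $P_t$, let the labelled rows be drawn with coefficient $\beta+t\Delta$. Suppose that for all $t\in\mathbb R$ and $\epsilon>0$,*
$$
\liminf P_t\{\operatorname{dist}(e^\top(\beta+t\Delta),\mathcal C)\le\epsilon\,\mathrm{se}_0\}\ge1-\alpha .
$$
*If $P_0(|\mathcal C|\le2\ell\,\mathrm{se}_0)\to1$, then $\ell\ge z_{1-\alpha/2}$.*

This applies even when $b=\beta$ under $P_0$. Sparsity does not help, since $\Delta$ is sparse whenever $\Omega e$ is. Any gain must therefore come from a restriction on how $b$ was produced.

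### 2.2 High-dimensional regime

Fix constants $K\ge2$ and $\delta\in(0,1)$. Limits are taken as $p\to\infty$.

**Assumption 1 (Design and noise).** The covariance $\Sigma$ is known. Its eigenvalues and $\sigma$ lie in $[1/K,K]$. Moreover $\|\beta\|\le K$ and $n\ge p/K$.

No sparsity is assumed, and $p$ may exceed $n$. Section 5.3 replaces knowledge of $\Sigma$ by unlabelled covariates.

Unless stated otherwise we use an eigenbasis of $\Sigma$, so that $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_p)$. For an index set $B$, we write $x_B$ for the restriction of $x$ to $B$, extended by zero where needed.

### 2.3 External estimator

A *learner* is a possibly randomised map $\mathcal A$ from training samples to $\mathbb R^p$. It is *equivariant* if $\mathcal A(XQ^\top,y)$ has the law of $Q\mathcal A(X,y)$ for every $(X,y)$ and every orthogonal $Q$.

**Assumption 2 (External model).** The vector $b=\mathcal A(X_A,y_A)$ is independent of the analyst's data, and $\mathcal A$ is equivariant. The matrix $X_A$ has $n_A$ independent $N(0,\Sigma)$ rows. The law of $y_A$ given $X_A$ depends only on $X_A\beta$.

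Let $\mathfrak M(\bar n)$ be the class of such models with $n_A\le\bar n$. An interval is *honest over* $\mathfrak M(\bar n)$ if its coverage is asymptotically at least $1-\alpha$, uniformly over this class and over $(\beta,\sigma)$. Coverage refers to the randomness of both samples.

The external labels may be noisy, binary, non-linear or uninformative. Equivariant learners include cross-validated ridge regression, principal components regression and partial least squares. Radial kernel machines also qualify, as do fully connected networks trained by gradient descent from an i.i.d. Gaussian initialisation. A non-linear predictor is first linearised by least squares on unlabelled rows, which then count towards $n_A$.

## 3 The Spectrally Calibrated Assisted Linear Estimator (SCALE)

### 3.1 Spectral bins

The procedure groups eigenvalues that are too close for the learner to separate. Set
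$$
k=\lceil p^{\delta/40}\rceil,\qquad h=p^{-1+\delta/4},\qquad r=\lceil5/\delta\rceil ,
$$
and round each $\omega_i$ to a multiple of $p^{-3}$.

**Lemma 1 (Bins).** *For large $p$, one can construct disjoint index sets $B$ with $k\le|B|\le2k$ that cover all but $O(pk^{-1/4}\log p)$ indices and have the following properties.*

*(i) The values $\omega_i$, $i\in B$, lie within $h$ of their minimum $\omega_B$.*

*(ii) The vectors $(\phi(\omega_i))_{i\in B}$, for polynomials $\phi$ of degree at most $r$, form the column space of a matrix $\Phi_B$ with $\Phi_B^\top\Phi_B=|B|I$. Its first column consists of ones, and its rows have norm at most $k^{1/8}$.*

For a vector $x$, put $H_B(x)=\operatorname{diag}(x_B)\Phi_B$. The learner's bias in bin $B$ will be confined to the Krylov space
$$
\mathcal K_B=\operatorname{span}\{\beta_B,\Omega\beta_B,\dots,\Omega^{r-1}\beta_B\}.\tag{1}
$$

### 3.2 Algorithmic pipeline

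Besides the $n$ inference rows, we reserve $r+6$ labelled tuning folds of size $m=\lceil n/\log p\rceil$. Together they contain $o(n)$ rows.

We start from one of two target-only baselines.

- *Least squares*, available when $p\le(1-1/K)n$. Here $\hat\beta_0$ is the least-squares estimator, $v=\sigma^2/(n-p)$, $\hat v=\|y_0-X_0\hat\beta_0\|^2/(n-p)^2$ and $\iota=0$.
- *Moments*, available for all $p$. Here $\hat\beta_0=\Omega X_0^\top y_0/n$, $v=\operatorname{Var}(y_{0,1})/n$ and $\iota=1$. The estimate $\hat v$ is the mean squared response of the last fold, divided by $n$.

Put $s_B=(|B|\omega_B\hat v)^{1/2}$. Fold $l$, with data $(X^{(l)},y^{(l)})$, supplies the statistic
$$
z^{(l)}_B=\frac{\omega_B}{m\,s_B}\,(X^{(l)\top}y^{(l)})_B .
$$

*Stage 1 (calibration).* In each bin let $\nu=b_B/\|b_B\|$, with $\nu=0$ if $b_B=0$. Compute
$$
\hat c=\langle\nu,z_B^{(1)}\rangle,\qquad 
\hat d=\langle z_B^{(1)},(I-\nu\nu^\top)z_B^{(2)}\rangle_+,\qquad \hat\rho^2=\hat c^2+\hat d .
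$$
The rescaled model and its weight are
$$
\check b_B=s_B\frac{\hat\rho^2}{\hat c}\,\nu,\qquad \hat w_B=\frac{\hat c^2}{\hat c^2+\hat\rho^2\hat d},
$$
both set to zero if $\hat c=0$. The inner product across two folds is the device behind DEAL's shrinkage selector.

*Stage 2 (screening).* Let $\Psi_B=H_B(z^{(4)})\{H_B(z^{(3)})^\top H_B(z^{(4)})\}^{-1}$. Retain the bin if the inverse exists and
$$
\|\Psi_B\|\le\log^2p,\qquad 
\|\Psi_B\|\,\|H_B(z^{(3)})^\top e_B\|\le k^{-1/4}\|e_B\|,\qquad 
\|e_B\|^2\le\frac{2k\log^2p}{p}.\tag{2}
$$

*Stage 3 (orthogonalisation).* Let $\hat H_B$ be the matrix whose $l$th column is the $l$th column of $H_B(z^{(4+l)})$. With $G_B=\hat H_B^\top\Psi_B$, set
$$
a_B=\det(G_B)\,e_B-\Psi_B\operatorname{adj}(G_B)\hat H_B^\top e_B .\tag{3}
$$
This vector is close to $e_B$. Each column of $\hat H_B$ comes from a different fold, which makes the mean of $a_B$ exactly orthogonal to the unknown space $\mathcal K_B$.

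*Stage 4 (combination).* With sums over retained bins, put $f=e-\sum_B\hat w_Ba_B$ and
$$
\hat\theta=e^\top\hat\beta_0+\sum_B\hat w_B\langle a_B,\check b_B-\hat\beta_{0,B}\rangle ,
$$
$$
\hat V=\hat v\,f^\top\Omega f+\frac{\iota}{n}\langle f,\hat\beta_0\rangle^2+\hat v\sum_B\omega_B\|e_B\|^2\hat w_B(1-\hat w_B)+\hat v\,k^{-1/5}.\tag{4}
$$
The SCALE interval is $\hat\theta\pm z_{1-\alpha/2}\hat V^{1/2}$.

## 4 Asymptotic theory for SCALE

### 4.1 Bias control for equivariant learners

The first result is non-asymptotic and does not use Assumption 1.

**Theorem 1 (The bias is low-dimensional).** *Let $\Sigma\succ0$ have condition number $\kappa$, let $\beta\in\mathbb R^p$, and let $n_A,r\ge1$ be any integers. There is a subspace $\mathcal K\ni\beta$, depending only on $(\Sigma,\beta,n_A,r)$, with*
$$
\dim\mathcal K\le r+9r^2\sqrt{n_A}\,\log\kappa ,
$$
*such that every square-integrable $b$ satisfying Assumption 2 obeys*
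$$
\operatorname{dist}(\mathbb E b,\mathcal K)\le2^{-r}\,(\mathbb E\|b-\beta\|^2)^{1/2}.
$$

The mechanism is as follows. In a basis of a bin that begins with the direction of $\beta_B$ and makes $\Omega$ tridiagonal, the signs of the training features form a one-dimensional Ising chain. The labels constrain only the first sign. Correlations decay exponentially along the chain, so the learner cannot orient the later basis vectors.

When $n_A\le p^{2-\delta}$ and $r$ is of order $\log p$, the space $\mathcal K$ accounts for a vanishing fraction of all dimensions.

### 4.2 Coverage

**Theorem 2 (Uniform validity).** *Suppose Assumption 1 holds and $n\le p^{2-\delta}$. The SCALE interval is honest over $\mathfrak M(p^{2-\delta})$, uniformly also over $\Sigma$ and unit vectors $e$. Along any sequence for which $nk^{1/5}\hat V\to\infty$ in probability,*
$$
(\hat\theta-\theta)/\hat V^{1/2}\Rightarrow N(0,1).
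$$

The theorem places no condition on the accuracy, bias or moments of $b$.

### 4.3 Efficiency and variance identification

The efficiency statement needs enough signal in each bin to calibrate the model. Call $e$ *flat* if $\|e\|_\infty\le p^{-1/2}\log p$ in the eigenbasis. Call $\beta$ *spread* if, in every bin:

- the singular values of $H_B(\beta)$ lie between $K^{-1}\sqrt{k/p}$ and $K\sqrt{k/p}$;
- $\|H_B(\beta)^\top e_B\|\le k^{1/5}p^{-1/2}\|e_B\|$.

**Lemma 2 (Typical vectors are spread).** *Suppose the eigen-coordinates of $\sqrt p\,\beta$ are independent draws from a fixed centred sub-Gaussian law of variance one. Then $\beta$ is spread with probability tending to one.*

The model's error per coordinate in bin $B$, after the rescaling that makes it unbiased along $\beta_B$, is
$$
g_B=|B|^{-1}\|\beta_B\|^2\tan^2\angle(b_B,\beta_B),
$$
with $g_B=\infty$ if $\langle b_B,\beta_B\rangle=0$. Weighting the baseline and the model by their precisions would give the variance
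$$
V^\star=\sum_{\text{all }B}\frac{\|e_B\|^2}{(v\omega_B)^{-1}+g_B^{-1}} .
$$

**Theorem 3 (Adaptive width).** *Suppose the hypotheses of Theorem 2 hold and the external model lies in $\mathfrak M(p^{2-\delta})$.*

*(i) With the least-squares baseline, $\hat V\le(1+o_P(1))\,v\,e^\top\Omega e$. Thus SCALE is never longer than the target-only interval to first order.*

*(ii) With either baseline, if $e$ is flat and $\beta$ is spread, then*
$$
\hat V=(1+o_P(1))V^\star+O_P(k^{-1/5}/n),\qquad 
V^\star\le C_K\|e\|_\infty^2\sum_B\min_{c\in\mathbb R}\|\beta_B-c\,b_B\|^2 .
$$

**Corollary 1 (The variance channel).** *In the setting of Theorem 3(ii), suppose $\|e\|_\infty=O(p^{-1/2})$.*

*(i) For every learner, $\hat V=O_P(\|b-\beta\|^2/p+k^{-1/5}/n)$.*

*(ii) Let $b$ be the ridge fit $(X_A^\top X_A+n_A\lambda I)^{-1}X_A^\top y_A$ on target-population rows, with $\lambda>0$ fixed. Then $\hat V=O_P(1/n_A+k^{-1/5}/n)$, although $b$ is inconsistent.*

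*(iii) Let $b$ be the least-squares fit on target-population rows, with $(1+1/K)p\le n_A=o(nk^{1/5})$. With the least-squares baseline,*
$$
\hat V=(1+o_P(1))\,\frac{\sigma^2e^\top\Omega e}{n+n_A-2p}.
$$

For $p=o(n)$, the variance in (iii) is the efficiency bound for an analyst who holds both raw samples. SCALE attains it without being told how $b$ was fitted.

## 5 Comparison and robustness

### 5.1 Beyond $p^2$ training rows

A learner with enough data can identify individual eigenvectors of $\Sigma$. Equivariance then ceases to constrain it.

Write $\lambda_i=1/\omega_i$. Let $\pi$ be a law for $\beta$ under which the eigen-coordinates of $\sqrt p\,\beta$ are independent with a fixed symmetric density. We take this density to have variance one, finite Fisher information and support in $\{1/2\le|x|\le3/2\}$. By Lemma 2, a draw from $\pi$ is spread with probability tending to one.

**Theorem 4 (Closure of the channel).** *Suppose Assumption 1 holds and $e$ is flat. Let $\mathcal J$ be an index set with $\|e_{\mathcal J^c}\|\to0$, and suppose*
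$$
\frac{\bar n}{R^2\log p}\to\infty,\qquad\text{where } R=\max_{i\in\mathcal J}\sum_{l\ne i}\frac1{|\lambda_i-\lambda_l|}.
$$
*Let $\mathcal C$ be any interval based on $b$ and $n$ labelled rows that is honest over $\mathfrak M(\bar n)$. Draw $\beta\sim\pi$, and let $b$ come from any equivariant learner trained on at most $\bar n/2$ target-population rows. If $P(|\mathcal C|\le2\ell\,\mathrm{se}_0)\to1$, then $\ell\ge z_{1-\alpha/2}$.*

The two sides meet under the autoregressive design used by Zhang, Ye and Li. For $\beta\sim\pi$ and a given learner, define $\ell^\star(\bar n)$ as the infimum of those $\ell$ for which some interval honest over $\mathfrak M(\bar n)$ satisfies $P(|\mathcal C|\le2\ell\,\mathrm{se}_0)\to1$.

**Corollary 2 (The threshold).** *In the original coordinates, let $\Sigma_{ij}=\varphi^{|i-j|}$ with fixed $\varphi\in(0,1)$, and let $e$ be any coordinate vector. Suppose Assumption 1 holds, the learner is equivariant and trained on target-population rows, and $n,n_A\le p^{2-\delta}$. Then $\ell^\star(\bar n)$ is as follows.*

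| External model | $\bar n=p^{2-\delta}$ | $\bar n/(p^2\log^3p)\to\infty$ |
|---|---|---|
| Any learner with $\Vert b-\beta\Vert^2=o_P(p/n)$ | $0$ | at least $z_{1-\alpha/2}$ |
| Least squares, with $n_A/n\to L\in(0,\infty)$ and $p=o(n)$ | $z_{1-\alpha/2}/\sqrt{1+L}$ | $z_{1-\alpha/2}$ |

Within each row of the table the external model is the same. Only the training-set size against which coverage is guaranteed changes.

### 5.2 Permutation symmetry

The Lasso is equivariant under signed permutations of the original coordinates, but not under rotations. That smaller group offers almost no protection.

**Proposition 2 (Signed permutations).** *For the design and target of Corollary 2, replace orthogonal matrices by signed permutation matrices in the definition of equivariance. Then the conclusion of Theorem 4 holds whenever $\bar n/\log p\to\infty$.*

### 5.3 Unlabelled covariates in place of a known covariance

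Coverage in Theorem 2 persists if $\Sigma$ is replaced by the sample covariance $\hat\Sigma$ of $N\ge p^4$ independent unlabelled rows. To see this, condition on $\hat\Sigma$. Drawing all other rows with covariance $\hat\Sigma$ changes their law by a Kullback–Leibler divergence of order $p^{2-\delta}\|\hat\Sigma-\Sigma\|_F^2=o_P(1)$. Theorem 2 then applies with $2K$ in place of $K$.

### 5.4 Scope of the guarantees

The design is Gaussian, and the external rows share the target's covariance and regression direction. Coverage is not conditional on $b$, which Proposition 1 shows to be incompatible with a gain.

The lower bounds concern lengths attained with probability tending to one. They do not exclude constant-factor savings in expected length of the kind found by Pratt (1961).

SCALE is an asymptotic construction, and we make no finite-sample claim for it. The floor $k^{-1/5}/n$ and the requirement $N\ge p^4$ have not been optimised.

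## 6 Discussion

The variance channel of Zhang, Ye and Li can be used without any assumption on accuracy, provided the learner is rotation-equivariant and has not seen too many rows. The size of the external sample therefore plays two opposing roles. More rows make the model more precise, but about $p^2$ rows also allow it to place an error along a chosen coordinate.

Two questions remain open: the behaviour inside the window $n_A=p^{2+o(1)}$, and the smallest unlabelled sample that can replace a known covariance.

# Supplementary Material

Constants $C$ depend only on the fixed constants of the statement being proved. We write $x\lesssim y$ for $x\le C(\log p)^Cy$. Every power of $\log p$ is negligible against every positive power of $k$. Uniform statements are proved along an arbitrary sequence of admissible configurations.

## S1 Proofs for Sections 2 and 3

**Proof of Proposition 1.** Since $n\Delta^\top\Sigma\Delta=\sigma^2$, under $P_0$ we have $\log(dP_t/dP_0)=tZ_n-t^2/2+o_P(1)$ with $Z_n\Rightarrow N(0,1)$. By contiguity, the length bound holds under every $P_t$.

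Let $T=(\text{midpoint of }\mathcal C-e^\top\beta)/\mathrm{se}_0$, treating $\beta$ as observed. Then $\liminf P_t(|T-t|\le\ell+\epsilon)\ge1-\alpha$ for every $t$.

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that in such experiments, for every statistic $T$ and every $c>0$,
$$
\sup_{F\text{ finite}}\liminf\max_{t\in F}P_t(|T-t|>c)\ge P(|N(0,1)|>c).
$$
Take $c=\ell+\epsilon$ and let $\epsilon\downarrow0$. ∎

**Proof of Lemma 1.** Sort the $\omega_i$ and cut them into consecutive groups of size $2k$. Discard the incomplete group and the $O(1/h)$ groups whose range exceeds $h$. This removes $O(k/h)=O(pk^{-9})$ indices.

We prune each remaining group by a determinant argument in the spirit of Dunagan and Vempala (2004). Let $j$ be the smaller of $r+1$ and the number of distinct values currently in the group. Let $W$ have rows $(1,\omega_i,\dots,\omega_i^{j-1})$. While some row has leverage above $k^{-3/4}/2$, delete one such row and update $j$ and $W$.

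A deletion that leaves $j$ unchanged multiplies $\det(W^\top W)$ by one minus the leverage. By the Cauchy–Binet formula, the Vandermonde formula and the rounding,
$$
p^{-3j(j-1)}\le\det(W^\top W)\le(Ck)^j .
$$
As $j$ takes at most $r+1$ values, each group loses $O(k^{3/4}\log p)$ indices.

Finally, orthonormalise the columns of $W$ in order and multiply by $|B|^{1/2}$ to obtain $\Phi_B$. Each squared row norm equals $|B|$ times a leverage, so it is at most $k^{1/4}$. ∎

## S2 Proofs for Section 4

### S2.1 Conditioning on an orbit

Let $\mathcal D=(X,y,b)$, where $(X,y)$ is the external sample, possibly stacked with some target rows. Let $M$ be the number of rows and $S=X^\top X$.

For any disjoint bins, let $\mathcal G_B$ be the group of orthogonal maps of $\mathbb R^B$ that fix $\beta_B$. The product group $\mathcal G=\prod_B\mathcal G_B$ acts by $Q\mathcal D=(XQ^\top,y,Qb)$. Let $\mathcal I$ be its invariant $\sigma$-field.

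**Lemma S1 (Orbit law and Ising chain).** *Let $u_B=u_B(\mathcal D)\in\mathbb R^B$ satisfy $u_B(Q\mathcal D)=Q_Bu_B(\mathcal D)$ for all $Q\in\mathcal G$.*

*(a) Given $\mathcal I$, the family $(u_B)$ is distributed as $(Q_Bu_B)$, where the $Q_B$ are independent. The density of $Q_B$ with respect to Haar measure on $\mathcal G_B$ is proportional to*
$$
\exp\{-\tfrac12\operatorname{tr}(\Omega_{BB}Q_BS_{BB}Q_B^\top)\}.
$$

*(b) There is a deterministic orthonormal basis $q_1,q_2,\dots$ of $\mathbb R^B$ such that, with $J_i=(q_i^\top\Omega q_{i+1})(q_i^\top Sq_{i+1})$,*
$$
\operatorname{dist}(\mathbb E[u_B\mid\mathcal I],\mathcal K_B)\le\mathbb E\Big[\|u_B\|\prod_{i=1}^r|J_i|\ \Big|\ \mathcal I\Big].
$$
*The product is read as zero if $|B|\le r$ or $\beta_B=0$.*

*Proof.* Let $\Lambda$ be the measure obtained from Lebesgue measure in $X$, followed by the kernels that generate $y$ and $b$. By Assumption 2, $\Lambda$ is $\mathcal G$-invariant. The law of $\mathcal D$ has $\Lambda$-density proportional to $F(\mathcal D)=\exp\{-\frac12\operatorname{tr}(\Omega S)\}$.

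Averaging over any compact subgroup of $\mathcal G$ shows that the conditional expectation of a function $\psi$, given that subgroup's invariants, is
$$
\int\psi(Q\mathcal D)F(Q\mathcal D)\,dQ\Big/\int F(Q\mathcal D)\,dQ .\tag{S.1}
$$
Since $\Omega$ is diagonal, $F(Q\mathcal D)$ factorises over bins. This proves (a).

If $\beta_B=0$, the density in (a) is unchanged by $Q_B\mapsto-Q_B$, so the conditional mean vanishes. Otherwise take $q_1=\beta_B/\|\beta_B\|$, and complete the basis by Lanczos tridiagonalisation, so that $q_i^\top\Omega q_l=0$ for $|i-l|>1$.

Apply (S.1) to the subgroup $q_l\mapsto\epsilon_lq_l$, where $\epsilon_l=\pm1$ and $\epsilon_1=1$. The weight of a sign vector is proportional to $\exp(-\sum_iJ_i\epsilon_i\epsilon_{i+1})$. The products $\epsilon_i\epsilon_{i+1}$ are therefore independent with means $-\tanh J_i$. Hence the conditional mean of $\langle q_l,u_B\rangle$ is
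$$
\langle q_l,u_B\rangle\prod_{i<l}(-\tanh J_i).
$$
For $l>r$, the product is at most $\prod_{i\le r}|J_i|$ in absolute value. For $l\le r$, either $q_i^\top\Omega q_{i+1}=0$ for some $i<l$ and the product vanishes, or $q_l\in\mathcal K_B$.

This proves the bound conditionally on the invariants of the subgroup. They generate a $\sigma$-field containing $\mathcal I$, so Jensen's inequality gives (b). ∎

**Proof of Theorem 1.** Take $M=n_A$ and $\eta=1/(8r\sqrt M)$. Partition all indices into bins on which $\omega_B\le\omega_i\le(1+\eta)\omega_B$. The number of bins needed is at most
$$
1+\frac{\log\kappa}{\log(1+\eta)}\le1+9r\sqrt M\log\kappa .
$$
The space $\mathcal K=\bigoplus_B\mathcal K_B$ therefore has the stated dimension, and it contains $\beta$.

Within a bin,
$$
|q_i^\top\Omega q_{i+1}|\le\eta\omega_B,\qquad |q_i^\top\Sigma q_{i+1}|\le\eta/\omega_B,\qquad \operatorname{Var}(q_i^\top Sq_{i+1})\le2M/\omega_B^2 .
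$$
Gaussian hypercontractivity gives $\|Z\|_{L^q}\le(q-1)\|Z\|_{L^2}$ for quadratic polynomials $Z$ and $q\ge2$. Hence
$$
\|J_i\|_{L^{2r}}\le M\eta^2+2r\eta\sqrt{2M}\le\tfrac1{64}+\tfrac{\sqrt2}4<\tfrac12 .
$$
Apply Lemma S1(b) to $u_B=b_B-\beta_B$, followed by the Cauchy–Schwarz and Hölder inequalities. This gives $\operatorname{dist}(\mathbb Eu_B,\mathcal K_B)^2\le4^{-r}\mathbb E\|u_B\|^2$. Sum over bins. ∎

### S2.2 The tuning stages

Rounding $\Omega$ changes the law of all $O(p^2)$ rows by a Kullback–Leibler divergence $O(p^2\cdot p\cdot p^{-6})$. We may therefore take the rounded matrix to be the true one.

The estimate $\hat v$ satisfies $\hat v/v\to1$ in probability. It is independent of $\hat\beta_0$, the external model and folds $1,\dots,r+5$. We condition on it throughout, and may assume $s_B^2\asymp k/n$.

Put $\bar\beta_B=\beta_B/s_B$ and $\gamma_B=\mathbb Ez_B^{(l)}=\omega_B\Sigma\bar\beta_B$. Since $h\sqrt n\le p^{-\delta/4}\le Ck^{-10}$,
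$$
\|\gamma_B-\bar\beta_B\|\le Ck^{-10}.\tag{S.2}
$$

Let $\zeta=\zeta^{(l)}=z^{(l)}-\gamma$, and let $x$ be independent of fold $l$. Then $\langle x,\zeta\rangle$ is an average of $m$ centred products of Gaussian variables. By Bernstein's inequality, with probability at least $1-Cp^{-3}$,
$$
|\langle x,\zeta\rangle|\le Ck^{-1/2}\log p\,\|x\|,\qquad \|H_B(\zeta)^\top x_B\|\lesssim k^{-3/8}\|x_B\| .\tag{S.3}
$$
The second bound follows from the first and the row bound in Lemma 1. Both bounds also hold in each fixed $L^q$, and $\|\operatorname{Cov}(\zeta)\|\lesssim1/k$. We invoke (S.3) only $O(p)$ times, so all instances hold together with probability tending to one.

**Lemma S2 (Screening and orthogonalisation).** *Let $\bar a_B$ be the mean of $a_B$ over the Stage 3 folds. Then $\bar a_B\perp\mathcal K_B$. With probability tending to one, every retained bin satisfies*
$$
\|H_B(\gamma)^\top\Psi_B-I\|\lesssim k^{-3/8},\qquad \|\Psi_B\|\,\|H_B(\gamma)^\top e_B\|\lesssim k^{-1/4}\|e_B\|,\tag{S.4}
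$$
$$
\|\bar\beta_B\|\ge\frac1{3\log^2p},\qquad \|\bar a_B-e_B\|+\|a_B-e_B\|\lesssim k^{-1/4}\|e_B\| .
$$

*Proof.* Drop the subscript $B$. For any $x$, formula (3) is equivalent to
$$
\langle a,x\rangle=\det\begin{pmatrix}x^\top e&x^\top\Psi\\ \hat H^\top e&\hat H^\top\Psi\end{pmatrix}.\tag{S.5}
$$
This is linear in each of the independent columns of $\hat H$. So $\bar a$ is obtained by substituting $H(\gamma)$ for $\hat H$. If $x$ is a column of $H(\gamma)$, two rows then coincide and $\langle\bar a,x\rangle=0$. These columns span $\{\phi(\Omega)\Sigma\beta_B:\deg\phi\le r\}$, which contains $\mathcal K_B$.

Next, $H(z^{(3)})^\top\Psi=I$, and the column space of $\Psi$ is that of $H(z^{(4)})$. Apply (S.3) for fold 3 to an orthonormal basis of that space and to $e$. Together with (2), this gives (S.4).

The first column of $H(\gamma)$ is $\gamma$, so (S.4) implies $\|\gamma\|\|\Psi\|\ge1/2$. With (S.2), this bounds $\|\bar\beta\|$ from below.

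Finally, (S.3) shows that (S.4) also holds with $\hat H$ in place of $H(\gamma)$. Inserting the two versions of (S.4) into (3) gives the last claim. ∎

**Lemma S3 (Calibration).** *Put $\hat u_B=\hat w_B(\check b_B-\beta_B)/s_B$ and $w_B=\hat v\omega_B/(\hat v\omega_B+g_B)$. With probability tending to one, for every retained bin there is $u_B\perp\beta_B$ such that*
$$
\|u_B\|^2=w_B(1-w_B),\qquad |\hat w_B-w_B|+\|\hat u_B-u_B\|\lesssim k^{-1/4}.
$$

*Proof.* If $b_B=0$, all these quantities vanish. Otherwise drop the subscript, and set
$$
\rho=\|\bar\beta\|,\quad c=\langle\nu,\bar\beta\rangle,\quad d=\rho^2-c^2,\quad\chi=c/\rho,\quad\xi=\rho\nu-\chi\bar\beta .
$$
Then $\xi\perp\bar\beta$, $\|\xi\|^2=d$ and $w=\chi^2/(\chi^2+d)$. The vector $u=\chi\xi/(\chi^2+d)$ has the required norm.

The quantities $\hat w$ and $\hat u$ are the same functions of $\hat\chi=\hat c/\hat\rho$, $\hat d$ and $\hat\xi=\hat\rho\nu-\hat\chi\bar\beta$.

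Apply (S.2) and (S.3) conditionally on $b$. Using also $\|\zeta_B^{(1)}\|\lesssim1$, we obtain
$$
|\hat c-c|\lesssim k^{-1/2},\qquad|\hat d-d|\lesssim k^{-1/2}(1+\sqrt d).
$$
Treating $d\le1$ and $d>1$ separately gives $|\hat d^{1/2}-d^{1/2}|\lesssim k^{-1/4}$. It follows that
$$
|\hat\rho-\rho|+\rho|\hat\chi-\chi|+\|\hat\xi-\xi\|\lesssim k^{-1/4}.
$$
Moreover,
$$
\chi^2+d=\chi^2+\rho^2(1-\chi^2)\ge\min(1,\rho^2),\tag{S.6}
$$
and $1/\rho\lesssim1$ by Lemma S2. As functions of $(\chi,\sqrt d,\xi)$, both $w$ and $u$ therefore have derivatives $\lesssim1$ between the true and estimated arguments. The claim follows. ∎

### S2.3 Proof of Theorem 2

With sums over retained bins, $\hat\theta-\theta=T_0+T_1+T_2$, where
$$
T_0=\langle f,\hat\beta_0-\beta\rangle,\qquad T_1=\sum_Bs_B\langle\bar a_B,\hat u_B\rangle,\qquad T_2=\sum_Bs_B\langle a_B-\bar a_B,\hat u_B\rangle .
$$

*Step 1 (conditioning).* Apply Section S2.1 to the external sample stacked with folds 1 and 2, so that $2m\le M\le3p^{2-\delta}$. Under $\mathcal G$, the vectors $\nu$, $z_B^{(1)}$ and $z_B^{(2)}$ rotate together. Hence $\hat w_B$ is invariant, and $\hat u_B$ meets the hypothesis of Lemma S1.

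Let $\mathcal F_0$ be generated by $\mathcal I$, $\hat v$ and folds 3 and 4. Let $\mathcal F$ also include the Stage 3 folds. The added variables are independent of $\mathcal D$, so Lemma S1 holds given either $\sigma$-field. The vector $f$ is $\mathcal F$-measurable, so $T_0$ and $T_1$ are independent given $\mathcal F$.

The quantity $\eta_B=h\|S_{BB}-M\omega_B^{-1}I\|$ is invariant. By entrywise Bernstein bounds and $h\sqrt M\le Ck^{-10}$, with probability tending to one,
$$
\max_B\eta_B\lesssim h(Mh+k\sqrt M)\le Ck^{-9}.
$$
We therefore work on an $\mathcal F_0$-measurable event of probability tending to one on which $\max_B\eta_B\le k^{-8}$. On this event we also require, for every retained bin, the bounds (S.4), the bound on $\bar a_B-e_B$, and
$$
\|P_B\hat u_B\|\lesssim k^{-1/4},\qquad \big|\|\hat u_B\|^2-\hat w_B(1-\hat w_B)\big|\lesssim k^{-1/4}.\tag{S.7}
$$
Here $P_B$ projects onto $\beta_B$. The bounds (S.7) follow from Lemma S3 and involve only invariant quantities.

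Subtracting multiples of the identity from $\Omega_{BB}$ and $S_{BB}$ changes the exponent in Lemma S1(a) by a constant. What remains is at most $k\eta_B$ in absolute value. Thus $Q_B$ has Haar density $1+O(k^{-7})$. In Lemma S1(b), $|J_i|\le\eta_B$.

*Step 2 (the external term).* Since $\bar a_B\perp\mathcal K_B$ and $k^{-8r}\le1/p$, Lemma S1(b) gives
$$
\sum_B\big|\mathbb E[s_B\langle\bar a_B,\hat u_B\rangle\mid\mathcal F]\big|\le\frac Cp\sqrt{\frac kn}\sum_B\|e_B\|\le\frac C{\sqrt{np}} .
$$
Since $\bar a_B\perp\beta_B$, Lemma S1(a) gives
$$
\mathbb E[\langle\bar a_B,\hat u_B\rangle^2\mid\mathcal F]=(1+O(k^{-7}))\frac{\|\bar a_B\|^2\|(I-P_B)\hat u_B\|^2}{|B|-1}.
$$
Put $V_1=\hat v\sum_B\omega_B\|e_B\|^2\hat w_B(1-\hat w_B)$. The summands of $T_1$ are conditionally independent, so (S.7) yields
$$
|\operatorname{Var}(T_1\mid\mathcal F)-V_1|\lesssim k^{-1/4}/n .
$$

By the last condition in (2), each summand is $\lesssim k/\sqrt{np}$ in absolute value. For independent centred $Z_i$, the Wasserstein distance from $\sum Z_i$ to the normal law with the same variance is at most $\sum\mathbb E|Z_i|^3/\sum\mathbb EZ_i^2$ (Goldstein, 2010). Consequently the conditional law of $T_1$ is within Wasserstein distance $\lesssim k^{-1/8}n^{-1/2}$ of $N(0,V_1)$.

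*Step 3 (the orthogonalisation error).* Condition on everything except the Stage 3 folds. Then $T_2$ has mean zero and is affine in each $z^{(4+l)}$. Let $\mu_B$ be the norm of the projection of $\hat u_B$ onto the span of $e_B$ and the columns of $\Psi_B$.

Take $x=\hat u_B$ in (S.5). By (S.3) and (S.4), in every fixed $L^q$,
$$
\|G_B\|\lesssim1,\qquad\|\Psi_B\|\|\hat H_B^\top e_B\|\lesssim\|e_B\| .
$$
So in $L^2$, the cofactor of an entry of $\hat H_B^\top e_B$ is $\lesssim\mu_B$, and the cofactor of an entry of $G_B$ is $\lesssim\mu_B\|e_B\|$. The gradients of these entries in the relevant $z_B^{(4+l)}$ have norms at most $k^{1/8}\|e_B\|$ and $k^{1/8}\|\Psi_B\|$ respectively. The gradient of $\langle a_B,\hat u_B\rangle$ is therefore $\lesssim k^{1/8}\mu_B\|e_B\|$ in $L^2$.

Gradients from different bins have disjoint supports. The Efron–Stein inequality and $\|\operatorname{Cov}(\zeta)\|\lesssim1/k$ now show that the conditional variance of $T_2$ is
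$$
\lesssim\frac{k^{1/4}}n\sum_B\|e_B\|^2\mu_B^2 .
$$
The span defining $\mu_B$ is $\mathcal F_0$-measurable and has dimension at most $r+2$. By (S.7) and the Haar density bound,
$$
\mathbb E[\mu_B^2\mid\mathcal F_0]\le2\|P_B\hat u_B\|^2+C\|\hat u_B\|^2/k\lesssim k^{-1/2}.
$$
Hence $\mathbb E[T_2^2\mid\mathcal F_0]\lesssim k^{-1/4}/n$.

*Step 4 (conclusion).* Let $V_0=vf^\top\Omega f+\iota\langle f,\beta\rangle^2/n$. For least squares, $\hat\beta_0-\beta$ has the law of $\sigma\Omega^{1/2}Z/\chi_{n-p+1}$, with $Z$ standard normal and independent of the denominator. For the moment baseline, $T_0$ is an average of centred products of Gaussian variables and has variance $V_0$.

In both cases $T_0/V_0^{1/2}$ is asymptotically standard normal given $\mathcal F$, uniformly in $f\ne0$. The first two terms of (4) equal $(1+o_P(1))V_0$.

Put $V=V_0+V_1+\hat vk^{-1/5}$. Then $V$ is $\mathcal F$-measurable, $\hat V/V\to1$ in probability, and $V\ge k^{-1/5}/(Cn)$. The errors in Steps 2 and 3 are therefore $o_P(V^{1/2})$.

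It follows that $T_2/V^{1/2}\to0$ in probability, and that the conditional law of $(T_0+T_1)/V^{1/2}$ is within $o_P(1)$ of $N(0,1-\hat vk^{-1/5}/V)$ in the bounded Lipschitz metric. This variance is at most one, which gives coverage. It tends to one when $nk^{1/5}\hat V\to\infty$. ∎

### S2.4 Proofs of the efficiency results

**Proof of Lemma 2.** Each entry of $pH_B(\beta)^\top H_B(\beta)-|B|I$ is a weighted sum of independent centred sub-exponential variables. The weights have Euclidean norm at most $k^{1/8}\sqrt{2k}$, so the entry is $\lesssim k^{5/8}$ with probability at least $1-p^{-3}$. Similarly, $\|H_B(\beta)^\top e_B\|\lesssim k^{1/8}p^{-1/2}\|e_B\|$. Take a union bound over bins. ∎

**Proof of Theorem 3.** By Lemmas S2 and S3, $\|f_B-(1-w_B)e_B\|\lesssim k^{-1/4}\|e_B\|$ on retained bins. Elsewhere $f=e$. Since $(1-w)^2+w(1-w)=1-w$, with probability tending to one,
$$
\hat V=\hat v\Big\{e^\top\Omega e-\sum_{B\text{ retained}}\omega_B\|e_B\|^2w_B+O(k^{-1/5})\Big\}+\frac\iota n\langle f,\hat\beta_0\rangle^2.\tag{S.8}
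$$
This proves (i).

For (ii), we first show that every bin is retained with probability tending to one. Put $\varrho=\sqrt{n/p}\ge K^{-1/2}$. Because $\beta$ is spread and $\|\omega_B\Sigma_{BB}-I\|\le Ch$, the singular values of $H_B(\gamma)$ are of order $\varrho$, and
$$
\|H_B(\gamma)^\top e_B\|\le C\varrho k^{-3/10}\|e_B\| .
$$
By (S.3), $\|H_B(\zeta)\|\le|B|^{1/2}\|\zeta\|_\infty\le C\log p$. Applying (S.3) to orthonormal bases of the column spaces of $H_B(z^{(4)})$ and $H_B(\gamma)$ gives
$$
\|H_B(z^{(3)})^\top H_B(z^{(4)})-H_B(\gamma)^\top H_B(\gamma)\|\lesssim\varrho k^{-3/8}.
$$
Thus $\Psi_B$ exists and $\|\Psi_B\|\le C\varrho^{-1}\log p$. It follows that $\|\Psi_B\|\|H_B(z^{(3)})^\top e_B\|\lesssim k^{-3/10}\|e_B\|$. The third condition in (2) holds by flatness.

Flatness and Lemma 1 show that the part of $e$ outside the bins has squared norm $\lesssim k^{-1/4}$. The first column of $H_B(\beta)$ is $\beta_B$, so $\sum_B|\langle e_B,\beta_B\rangle|\le k^{-3/10}$. Hence $|\langle f,\beta\rangle|\lesssim k^{-1/8}$, and the last term of (S.8) is $O_P(k^{-1/5}/n)$. The expansion of $\hat V$ now follows from
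$$
\hat v\omega_B(1-w_B)=\{(\hat v\omega_B)^{-1}+g_B^{-1}\}^{-1}.
$$

For the bound on $V^\star$, use the notation of Lemma S3 with $v$ in place of $\hat v$. Since $\rho\asymp\varrho$, (S.6) gives $1-w_B=d/(\chi^2+d)\le Cd$. Finally,
$$
v\omega_Bd=|B|^{-1}\min_c\|\beta_B-cb_B\|^2,\qquad\|e_B\|^2\le|B|\,\|e\|_\infty^2 .\qquad∎
$$

**Proof of Corollary 1.** For (i), take $c=1$ in Theorem 3(ii).

For (ii), let $\beta_\lambda=(I+\lambda\Omega)^{-1}\beta$. Then
$$
b-\beta_\lambda=(X_A^\top X_A/n_A+\lambda I)^{-1}\{X_A^\top(y_A-X_A\beta_\lambda)/n_A-\lambda\beta_\lambda\}.
$$
The braces contain a centred average, so $\mathbb E\|b-\beta_\lambda\|^2\le Cp/n_A$. Taking $c=1+\lambda\omega_B$ in bin $B$ gives $V^\star\le C(\|b-\beta_\lambda\|^2+h^2)/p=O_P(1/n_A)$.

For (iii), $b-\beta$ has the law of $\sigma\Omega^{1/2}Z/\chi_{n_A-p+1}$. Uniformly over bins,
$$
\|b_B-\beta_B\|^2=(1+o_P(1))\frac{|B|\sigma^2\omega_B}{n_A-p}=O_P(\|\beta_B\|^2),
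$$
and the component of $b_B-\beta_B$ along $\beta_B$ is of smaller order. Hence $g_B=(1+o_P(1))\sigma^2\omega_B/(n_A-p)$ uniformly. Substitute this into $V^\star$. ∎

## S3 Proofs for Section 5

The next lemma is an elementary case of relative perturbation theory; compare Jirak and Wahl (2023). Order the $\lambda_i$, and let $\mathbf 1_i$ be the $i$th basis vector.

**Lemma S4 (Sample eigenvectors).** *Let $E$ be symmetric with entries at most $\epsilon$ in absolute value, where $4\epsilon R<1$. For $i\in\mathcal J$, let $\tilde q_i$ be the $i$th unit eigenvector of $\Sigma+E$, with non-negative $i$th coordinate. Then $\|\tilde q_i-\mathbf 1_i\|_1\le C\epsilon R$. The matrix with columns $\tilde q_i-\mathbf 1_i$, $i\in\mathcal J$, has operator norm at most $C\epsilon R$.*

*Proof.* Let $(\lambda,x)$ be an eigenpair of $\Sigma+sE$ with $0\le s\le1$. Then $|\lambda-\lambda_l||x_l|\le\epsilon\|x\|_1$ for all $l$. If $|\lambda-\lambda_i|\le1/(2R)$, then $|\lambda-\lambda_l|\ge|\lambda_i-\lambda_l|/2$ for $l\ne i$.

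Equality $|\lambda-\lambda_i|=1/(2R)$ would therefore give $\|x\|_1\le4\epsilon R\|x\|_1$, which is impossible. By continuity in $s$, the $i$th eigenvalue stays within $1/(2R)$ of $\lambda_i$.

It follows that $\|\tilde q_i\|_1\le2$ and $|\tilde q_{i,l}|\le4\epsilon/|\lambda_i-\lambda_l|$ for $l\neq i$. This gives the $\ell_1$ bound, which controls the column sums.

For row $l$, let $i_0\in\mathcal J\setminus\{l\}$ minimise $|\lambda_i-\lambda_l|$. Then $|\lambda_i-\lambda_l|\ge|\lambda_i-\lambda_{i_0}|/2$ for the other $i$, so
$$
\sum_{i\in\mathcal J\setminus\{l\}}|\lambda_i-\lambda_l|^{-1}\le3R .
$$
The row sums are thus also at most $C\epsilon R$, and Schur's test completes the proof. ∎

**Proof of Theorem 4.** Let $\mathcal A$ be the given learner and fix $t$. Draw $\beta''\sim\pi$ and put $\beta'=\beta''+t\Delta$. By flatness, $\|\Delta\|_\infty=o(p^{-1/2})$. For large $p$, therefore, $\|\beta'\|\le K$ and $\sqrt p\,|\beta_i'|\in[1/3,2]$ for all $i$.

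*Step 1 (a masking learner).* For each $\beta'$, define a learner that sets aside $\lfloor\bar n/2\rfloor$ rows. From them it computes the ordered sample eigenvectors $\hat q_i$ and the least-squares fit $\hat\beta$. It signs each $\hat q_i$ so that $\langle\hat q_i,\hat\beta\rangle$ has the sign of the constant $\beta_i'$, and forms
$$
\hat\Delta=\sum_{i\in\mathcal J}\Delta_i\hat q_i .
$$
In case of ties or degeneracy it takes $\hat\Delta=0$. It then runs $\mathcal A$ on its remaining rows, with labels $y-tX\hat\Delta$.

Rotating the covariates rotates $\hat\Delta$ and leaves these labels unchanged. The learner is therefore equivariant. By honesty, when the true coefficient is $\beta'$ and this learner is used, $\mathcal C$ covers $e^\top\beta'$ with probability at least $1-\alpha-o(1)$.

*Step 2 (the learner finds $\Delta$).* The sample covariance has entrywise error $\epsilon=O_P(\sqrt{\log p/\bar n})$, so $\epsilon R\to0$ in probability. Since $R\ge(p-1)/K$, we also have $\|\hat\beta-\beta'\|_\infty=o_P(p^{-1/2})$. Lemma S4 then gives
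$$
\max_{i\in\mathcal J}|\langle\tilde q_i,\hat\beta\rangle-\beta_i'|=o_P(p^{-1/2}).
$$
With probability tending to one, all the signs are thus correct, and $\hat\Delta$ equals $\tilde\Delta=\sum_{i\in\mathcal J}\Delta_i\tilde q_i$.

The vector $\tilde\Delta$ depends only on the set-aside covariates, so it is independent of $\beta''$. The operator bound in Lemma S4 and $\|e_{\mathcal J^c}\|\to0$ give $\|\tilde\Delta-\Delta\|=o_P(n^{-1/2})$.

*Step 3 (reduction).* Replace $\hat\Delta$ by $\tilde\Delta$, at a cost of $o(1)$ in total variation. Then $\mathcal A$ is trained at the coefficient $\beta=\beta''+t(\Delta-\tilde\Delta)$, while the analyst's rows have coefficient $\beta+t\tilde\Delta$.

Given $\tilde\Delta$, the squared Hellinger distance between the law of $\beta$ and $\pi$ is at most $Cp\|\Delta-\tilde\Delta\|^2=o_P(1)$. This uses finite Fisher information and $p\le Kn$. Changing the analyst's coefficient to $\beta+t\Delta$ costs a Kullback–Leibler divergence of at most $Cn\|\Delta-\tilde\Delta\|^2=o_P(1)$. Also,
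$$
e^\top\beta'=e^\top(\beta+t\Delta)+o_P(\mathrm{se}_0).
$$
The hypothesis of Proposition 1 therefore holds with $\beta\sim\pi$ and $b$ the output of $\mathcal A$ trained at $\beta$. That proposition gives the conclusion. ∎

**Proof of Corollary 2.** Let $\psi(\vartheta)=\arg(1-\varphi\exp(-\mathrm i\vartheta))$, and let $\vartheta_i\in(0,\pi)$ solve $(p+1)\vartheta+2\psi(\vartheta)=i\pi$. By Kac, Murdock and Szegő (1953),
$$
\lambda_i=\frac{1-\varphi^2}{1-2\varphi\cos\vartheta_i+\varphi^2},
$$
with eigenvector $(\sin(j\vartheta_i+\psi(\vartheta_i)))_{j\le p}$. This vector has squared norm $p/2+O(1)$, so $\|e\|_\infty=O(p^{-1/2})$ in the eigenbasis.

Since $\psi'$ is bounded, $\vartheta_{i+1}-\vartheta_i\asymp1/p$. For $i\in\mathcal J=[\tau p,(1-\tau)p]$ and every $l$, this gives $|\lambda_i-\lambda_l|\ge\tau|i-l|/(Cp)$. Hence $R\le Cp\log p/\tau$. Letting $\tau\to0$ slowly, Theorem 4 gives the lower bounds in the last column. When $p=o(n)$, the target-only least-squares interval attains that bound.

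The upper bounds in the middle column follow from Theorem 2, Lemma 2 and Corollary 1, with the tuning folds taken out of the $n$ rows. For the lower bound $z_{1-\alpha/2}/\sqrt{1+L}$, regard an honest interval as a function of all $n+n_A$ raw rows and apply Proposition 1. ∎

**Proof of Proposition 2.** Work in the original coordinates, and replace Steps 1 and 2 of the proof of Theorem 4 as follows. On the set-aside rows, find the signed permutations $Q$ that minimise $\|\hat\Sigma-Q\Sigma Q^\top\|_{\max}$. Among them, minimise $\|y-XQ\beta'\|$, breaking ties uniformly at random. Put $\hat\Delta=Q\Delta$. This rule is equivariant under signed permutations.

If $\|Q\Sigma Q^\top-\Sigma\|_{\max}<\varphi-\varphi^2$, then $Q$ preserves adjacency and the relative signs of adjacent coordinates. So $Q$ is plus or minus the identity or the reversal. Because $\bar n/\log p\to\infty$, these four matrices are exactly the first-stage minimisers with probability tending to one.

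Each of the three non-identity matrices negates at least $\lfloor p/2\rfloor$ eigen-coordinates. It therefore moves $\beta'$ by a distance bounded away from zero. By the law of large numbers, the second stage selects $Q=I$ with probability tending to one. Step 3 now applies with $\tilde\Delta=\Delta$. ∎
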